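# From Auditing to Monitoring Differential Privacy: A Universal Reduction and Its Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy auditor decides from $m$ runs whether a fixed algorithm breaks its differential privacy (DP) claim. A privacy monitor sees only a few runs per time step of an algorithm that keeps being modified. It must stay silent through all harmless modifications and react quickly to a harmful one. Askin, Kutta and Dette built a monitor for pure DP from a violating event chosen in advance, and asked for monitors that work with other auditors and other variants of DP. We answer this with a black-box reduction. It applies on any output space and to every convex privacy notion that is closed under post-processing. Any valid auditor yields a monitor that controls false alarms over an infinite horizon, even under adaptive modifications. The monitor catches every persistent bug that the auditor catches, within $O(m^2+m\log(t_0/\alpha))$ runs, where $t_0$ is the onset time and $\alpha$ the false alarm rate. For screenings of any fixed size, the quadratic term is optimal for approximate, Gaussian and Rényi DP, and the exponent two is optimal for pure DP. The main step is a search-to-decision theorem: an auditor that only says "violation" can be made to produce an explicit attack from $O(m^2)$ runs.

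## 1 Introduction

Differential privacy [7] limits what the output of an algorithm reveals about one individual. Implementations do not always keep this promise, and black-box auditors are used to check it. Some auditors search for a tuple $(x,x',\mathcal E)$ of neighboring databases and an event on which the DP inequality fails [2, 5]. Others work with divergences [17] and can reach a verdict without naming any event.

Askin, Kutta and Dette [1] pointed out that deployed algorithms change, and that repeating a full audit at every time step is too expensive. Their monitor draws a small sample at each step and adds up the evidence over time. It relies on a tuple that is supplied in advance, and it concerns pure DP. They leave open how to monitor with auditors and privacy notions that do not come with a tuple.

The obstacle is the following. A tuple gives a linear statistic, whose drift stays nonpositive however the algorithm moves among private versions. A general auditor promises something only for independent samples from one version. Samples pooled over time are not of this kind, particularly when developers, or the algorithm itself, react to earlier runs. It is therefore unclear whether everything that can be audited can also be monitored with small screenings, at a cost that does not grow with the output space.

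### Main contributions

We show that it can, and we determine the worst-case cost for screenings of fixed size.

1. **Every auditor yields an attack.** From any valid auditor using $m$ runs, we learn an explicit witness of the violation with $O(m^2)$ runs (Theorem 1). For $f$-DP, the witness can be turned into an event (Corollary 1).
2. **Every auditor yields a monitor.** Its guarantees hold in finite samples, over an infinite horizon and under arbitrarily many adaptive modifications (Theorem 2).
3. **The quadratic cost is necessary.** The lower bound applies to all monitors, whatever their design (Theorem 3).
4. **Witnesses are necessary.** For every family of bugs, a monitor that uses one run per step can be turned into a witness learner of the same cost (Theorem 4).

Section 2 collects definitions. Section 3 presents the method and its guarantees, and Section 4 describes the mechanism behind the lower bound. We discuss related work in Section 5 and conclude in Section 6. All proofs are in the Appendix.

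## 2 Background

### 2.1 Differential privacy and its variants

As in [1], we fix neighboring databases $x,x'$. An algorithm $A$ is then described by the laws $P$ of $A(x)$ and $Q$ of $A(x')$ on a measurable space $\mathcal Y$.

**Definition 1.** A *privacy notion* is a nonempty class $\mathcal N$ of pairs $(P,Q)$ with two properties.

- Applying the same Markov kernel to $P$ and $Q$ keeps the pair in $\mathcal N$.
- The pairs in $\mathcal N$ on any given space form a convex set.

These are the post-processing and convexity axioms of Kifer and Lin [11]. They hold for Rényi DP [20] and for $f$-DP with a symmetric trade-off function $f$ [6]. The latter includes pure, approximate and Gaussian DP.

A *labeled sample* $Z=(B,Y)$ costs one run: toss a fair bit $B$, then draw $Y\sim P$ if $B=1$ and $Y\sim Q$ if $B=0$. We identify the pair $(P,Q)$ with the law $R$ of $Z$, and call it *private* if $R\in\mathcal N$.

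### 2.2 Static auditors

**Definition 2.** An *auditor of size $m$* is a randomized test that receives $m$ independent outputs from each of $P$ and $Q$, and rejects every private pair on $\mathcal Y$ with probability at most $1/3$. Its *scope* $\mathcal A$ is the set of pairs that it rejects with probability at least $2/3$.

We assume nothing about how the auditor works or what its scope looks like.

### 2.3 Witnesses and the Hellinger distance

**Definition 3.** A *witness* is a function $g:\{0,1\}\times\mathcal Y\to(0,\infty)$ with $\mathbb E_N g\le1$ for every private pair $N$ on $\mathcal Y$. It has *strength* $\kappa$ against $R$ if $\mathbb E_R[1/g]\le e^{-\kappa}$.

Thus a witness is an e-variable for one run, and about $1/\kappa$ further runs confirm the violation it points to. Tuples are a special case. For $\varepsilon$-DP and $0<\lambda<e^{-\varepsilon}$, the function
$$g(b,y)=1+\lambda\,\mathbb 1\{y\in\mathcal E\}\big(b-e^\varepsilon(1-b)\big)$$
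is a witness, because its mean is $1+\frac\lambda2(P(\mathcal E)-e^\varepsilon Q(\mathcal E))$.

We write $h^2(R,R')=1-\int\sqrt{dR\,dR'}$. The Hellinger distance $h$ is a metric that does not increase under Markov kernels, $h^2$ is convex, and
$$\mathrm{TV}(R^{\otimes k},R'^{\otimes k})\le\sqrt{2k\,h^2(R,R')}.\tag{1}$$

## 3 Turning an auditor into a monitor

**Overview.** We first extend the model of [1] to adaptive modifications. We then extract a witness from a given auditor and use it for monitoring. Section 3.2 states the guarantees.

### 3.1 Outline of the methodology

**Model for an adaptively evolving algorithm.** At each time $t=1,2,\dots$ the owner selects a version $R_t=(P_t,Q_t)$. The choice may depend on everything that happened earlier, including the monitor's samples and coins. The monitor then receives a *screening* of $n$ independent outputs from each of $P_t$ and $Q_t$, and may raise an alarm. It has *level* $\alpha$ if
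$$\mathbb P(\text{an alarm is ever raised})\le\alpha\quad\text{whenever }R_t\in\mathcal N\text{ for all }t.$$
Deterministic sequences $(R_t)$, as in [1], are a special case. With fresh coins, a screening gives $n$ labeled samples. Our monitor uses only these.

**The naive monitor.** One could pool screenings and pass them to the auditor. With random subsampling this works for deterministic sequences (Proposition 1). Under adaptive modifications it can fail completely, because private versions can imitate a bug (Section 4). We therefore use the auditor only to propose a witness, and let later data decide on the alarm.

**Amplification.** By majority vote we obtain a test $\varphi$ on $k=C_0m$ labeled samples, for a universal integer $C_0$. The test accepts if either label is too scarce for the vote. Write $\varphi(R)$ for its rejection probability under $R^{\otimes k}$. For $C_0$ large enough,
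$$\varphi(R)\le0.01\ \ (R\in\mathcal N),\qquad\varphi(R)\ge0.99\ \ (R\in\mathcal A).\tag{2}$$
Set $r=10^4k$. Below, a *fresh output* is the $Y$-part of a new labeled sample.

**Scores and bins.** We maintain a score $s:\mathcal Y\to(0,1)$, which is a guess for $\mathbb P(B=1\mid Y=y)$. Outputs with similar scores are grouped into bins. Put
$$a(y)=\tfrac2\pi\arcsin\sqrt{s(y)},\qquad J=\lceil\log_4r\rceil .$$
For $j=J,J-1,\dots,1$, do the following.

- Draw $r_j=\lfloor r(2/3)^j\rfloor$ fresh outputs.
- For each half-open dyadic interval $I\subset[0,1)$ of length $2^{-j}$, let $U_I$ be the set of all $y$ with $a(y)\in I$ that are not yet in a bin.
- If at least two of the $r_j$ outputs lie in $U_I$, declare $U_I$ a bin of level $j$.

Whatever remains is the bin of level $0$. This gives a partition $\Pi$ of $\mathcal Y$ into at most $2^J\le2\sqrt r$ bins.

**The swap test.** Draw a pool of $4r$ fresh outputs. Given $z=((b_1,y_1),\dots,(b_k,y_k))$, replace each $y_i$ in turn by the first unused pool element from the same bin. If there is none, keep $y_i$. The labels stay in place. Call the result $\mathrm{Sw}(z)$, and define the randomized statistic
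$$\psi(z)=\varphi(z)-\varphi(\mathrm{Sw}(z))\in\{-1,0,1\}.$$

If the auditor still rejects after the swap, the bins alone carry a violation. If it stops rejecting, it was using information about the labels that the score lacks. The next step transfers some of that information to the score.

**The score update.** Draw new labeled samples $Z_1,\dots,Z_k$ and a uniform index $i\in\{1,\dots,k\}$. Let $\lambda=1/10$. Let $\widehat W(b,y)$ be the average of $k$ independent copies of
$$\exp\Big(\lambda\,\psi\big(Z_1,\dots,Z_{i-1},(b,y),(B'_{i+1},Y_{i+1}),\dots,(B'_k,Y_k)\big)\Big).$$
Each copy draws its own independent labels $B'_l\sim\mathrm{Ber}(s(Y_l))$ and its own coins for $\varphi$. These draws are stored, so $\widehat W$ is a fixed function of $(b,y)$. The new score is
$$s^+(y)=\frac{s(y)\widehat W(1,y)}{s(y)\widehat W(1,y)+(1-s(y))\widehat W(0,y)}.\tag{3}$$

> **Algorithm 1: Learning a witness**
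>
> 1. Set $s_1\equiv1/2$. Draw $H$ uniformly from $\{1,\dots,700k\}$.
> 2. For $\ell=1,\dots,H$: build the partition $\Pi_\ell$ from $s_\ell$, draw a pool, and compute $s_{\ell+1}=s_\ell^+$.
> 3. Let $\Pi=\Pi_H$ have $K$ bins. From $3200kK$ new samples, compute the empirical law $\widehat R$ of $(B,\text{bin of }Y)$. Set $\mathcal B=\{R':h^2(R',\widehat R)\le1/(800k)\}$.
> 4. Return a positive function $g$ of label and bin such that $\mathbb E_Ng\le1$ for all private $N$ on the bins, and $\mathbb E_{R'}[1/g]\le e^{-1/(200k)}$ for all $R'\in\mathcal B$. If none exists, return $g\equiv1$.

Step 4 is a convex feasibility problem in $O(\sqrt m)$ variables. It is the only step that refers to $\mathcal N$.

**Monitoring via betting.** Let $M=O(m^2)$ bound the number of samples that Algorithm 1 reads.

> **Algorithm 2: Monitoring**
>
> 1. Arrange the labeled samples in time order and cut them into epochs of $M$ samples.
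> 2. At the end of epoch $j$, run Algorithm 1 on that epoch to obtain $g_j$.
> 3. Let $W_j$ be the running product of $g_j(Z)$ over all samples $Z$ after epoch $j$.
> 4. Raise an alarm as soon as $W_j\ge j(j+1)/\alpha$ for some $j$.

### 3.2 Theoretical analysis

Unless stated otherwise, $C$ and $c$ are positive universal constants. In particular, they do not depend on $\mathcal N$, on $\mathcal Y$ or on the auditor.

**Main results.** The first theorem shows that finding an attack is at most quadratically more expensive than detecting a violation.

**Theorem 1.** *Fix a privacy notion and an auditor of size $m$ with scope $\mathcal A$.*

*i) On any input, Algorithm 1 reads at most $Cm^2$ samples and returns a witness $g$. Evaluating $g$ at a new point takes at most $Cm^2$ calls to the auditor and no further runs of the algorithm.*

*ii) If the samples are i.i.d. from some $R\in\mathcal A$, then with probability at least $1/2$ the witness has strength $c/m$ against $R$.*

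For $f$-DP we can recover a tuple. Let $\mathcal R$ be the set of $(p,q)$ for which $(\mathrm{Ber}(p),\mathrm{Ber}(q))$ is private. An event $\mathcal E$ exposes a violation exactly when $(P(\mathcal E),Q(\mathcal E))\notin\mathcal R$.

**Corollary 1.** *Let $\mathcal N$ be $f$-DP. For every auditor of size $m$ there is a procedure with the following property. Given $Cm^2$ runs of any $(P,Q)\in\mathcal A$, it returns with probability at least $2/5$ an event $\mathcal E$ such that $(P(\mathcal E),Q(\mathcal E))$ has $\ell_\infty$-distance at least $c/m$ from $\mathcal R$.*

**Detection delay.** The next theorem is the reduction from monitoring to auditing.

**Theorem 2.** *Fix a privacy notion, an auditor of size $m$, a screening size $1\le n\le m$, and $\alpha,\gamma\in(0,1)$.*

*i) Algorithm 2 has level $\alpha$.*

*ii) Let $R\in\mathcal A$, $t_0\ge1$ and*
$$D=\frac Cn\Big(m^2\log\frac2\gamma+m\log\frac{t_0}\alpha\Big).$$
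*If $R_t=R$ for $t_0\le t\le t_0+D$, then an alarm is raised by time $t_0+D$ with probability at least $1-\gamma$, whatever happened before $t_0$.*

The monitor does not need to know $t_0$ or $\gamma$. The quadratic term does not grow with $t_0$ or $1/\alpha$. Part i) holds even if the supplied auditor is not valid, since the auditor affects only the delay.

**Optimality.** No monitor avoids the quadratic term.

**Theorem 3.** *Let $\mathcal N$ be $(\varepsilon,\delta)$-DP with $0<\delta<1$, or Gaussian DP, or Rényi DP of finite order greater than one, the last two with a positive privacy parameter. There is a constant $C_{\mathcal N}$ such that the following holds for all large $m$.*

*There is an auditor of size $m$ on a finite output space such that, for all $n$ and $T$ and every monitor of level $\alpha$, some $R\in\mathcal A$ satisfies*
$$\mathbb P(\text{alarm by time }T)\le\alpha+C_{\mathcal N}\frac{n^2T}{m^2}\qquad\text{when }R_t=R\text{ for all }t.$$
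*For pure DP with $\varepsilon>0$ and any $\zeta>0$, the same holds with $m^{2-\zeta}$ in place of $m^2$ and a constant that also depends on $\zeta$.*

For fixed $n$ and constant error probabilities, the worst-case delay is therefore $\Theta(m^2)$ for the first three notions and $m^{2-o(1)}$ for pure DP. The sample size in Theorem 1 is optimal in the same sense, since a cheaper learner would give a faster monitor.

**Witnesses are necessary.** Theorem 3 concerns the hardest auditors. We now show that learning a witness and betting on it is an optimal design for every family of bugs. Call a monitor *single-run* if it sees one labeled sample per step, as Algorithm 2 does for $n=1$.

**Theorem 4.** *Let $\mathcal Y$ be finite and let $\mathcal A$ be any family of pairs. Suppose that a single-run monitor of level $1/20$ raises an alarm by time $T$ with probability at least $1/2$ whenever $R_t\equiv R\in\mathcal A$. Then there is a learner that reads $T$ samples and always returns a witness. For every $R\in\mathcal A$, this witness has strength $c/T$ with probability at least $c$.*

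Used inside Algorithm 2, this learner gives delay $O(T\log(2t_0/(\alpha\gamma)))$. So, up to constants, single-run monitoring and witness learning have the same cost for every family.

**The role of adaptivity.** For $n\ge2$, the quadratic cost comes from adaptivity.

**Proposition 1.** *If the level is required only for deterministic sequences $(R_t)$, then another monitor satisfies Theorem 2 with*
$$D=C\Big(\frac mn\Big)^{1+1/n}\log\frac{2t_0}{\alpha\gamma}.$$

With $n=\lceil\log m\rceil$, for example, $O(m)$ runs suffice against deterministic modifications. Against adaptive ones, Theorem 3 requires $m^{2-o(1)}$ runs.

## 4 A worked example

**Masked randomized response.** Let $\mathcal Y=\{1,\dots,d\}\times\{\pm1\}$ and $0<\rho<1$. For $\sigma\in[-1,1]^d$ define
$$P_\sigma(i,u)=\frac{1+\rho\sigma_iu}{2d},\qquad Q_\sigma(i,u)=\frac{1-\rho\sigma_iu}{2d}.\tag{4}$$
For $\sigma\in\{\pm1\}^d$, the algorithm picks a random index and releases a noisy bit multiplied by a secret sign. If $\rho$ is too large, it violates its privacy claim.

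**Auditing.** Outputs from the two databases then coincide less often than they can under any private pair on $\mathcal Y$. Counting coincidences reveals this after $m=O(\sqrt d)$ runs. At that point the auditor has seen almost none of the indices.

**Monitoring.** Consider an owner who has no secret signs. At each time, this owner computes the posterior mean $\bar\sigma$ that an observer of the faulty algorithm would hold, and deploys $(P_{\bar\sigma},Q_{\bar\sigma})$. This version is private as long as the observer has learned little. Its outputs have the same law as those of the faulty algorithm until an index repeats within one screening. For fixed $n$, the imitation lasts for about $d\asymp m^2$ steps, or slightly fewer under pure DP. Appendix E gives the details.

## 5 Related work

**Privacy auditing.** The monitoring problem is due to Askin, Kutta and Dette [1]. Their guarantees are asymptotic and concern a given tuple, a finite horizon and a fixed number of modifications. Sequential auditors have been developed for approximate DP [10] and for $f$-DP [15]. These are specific procedures for testing a fixed mechanism. Theorem 2 instead inherits the scope of an arbitrary auditor.

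**Sequential monitoring.** Algorithm 2 uses standard ingredients: restarted one-sided tests [18], change detection with e-processes [24], and betting on a learned witness [23]. Koning and van Meer [13] obtain anytime-valid tests from fixed-sample tests through Doob martingales. Here the null hypothesis itself must be enlarged, from i.i.d. data to adaptive sequences. Brandão et al. [4] show that such adaptivity does not change error exponents when both hypotheses are convex. The scope of an auditor need not be convex. Step 4 of Algorithm 1 is the robust test of Le Cam and Birgé [3, 16]. The proof of Theorem 4 starts from the usual backward construction of a supermartingale; see [22].

**Testing and learning.** The closest methods come from learning theory. Vadhan [26] and Kothari and Livni [14] turn tests against uniformly random labels into learners by a hybrid argument and boosting. The reduction in [14] uses $O(m^3)$ samples at constant accuracy. Update (3) follows this hybrid idea. Log-loss as a measure of progress appears in the pseudoentropy work of Vadhan and Zheng [27], and a similar entropy count underlies correlation rounding [21].

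Building on [25], the works [8, 19] use calibrated predictors to replace a pair of distributions by simple proxies that fool tests with many samples. They pass from one sample to many at a linear loss in accuracy. We expect that their methods could give Theorem 1 with a larger polynomial. Our swap test avoids estimating label frequencies in each round, which is what keeps the cost quadratic. Finally, the auditor in Section 4 is a collision test in the tradition of [9], and square-root gaps between estimating and attaining predictive accuracy are known from [12].

## 6 Conclusion

Every valid black-box auditor for a pair of databases can be converted into an attack and into a monitor. For screenings of fixed size the overhead is quadratic, and it cannot be reduced in general. For single-run monitors, learning a witness and accumulating its evidence loses only a constant factor against any other design.

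The results are theoretical: the constants are large and we report no experiments. The delay guarantee requires the faulty version to stay in place until it is detected. For growing $n$, a factor $n$ separates the upper bound $m^2/n$ from the lower bound $m^2/n^2$. Closing this gap, and treating auditors that query many databases, remain open.

## References

1. Ö. Askin, T. Kutta, H. Dette. Monitoring violations of differential privacy over time. arXiv:2509.20283, 2025.
2. B. Bichsel, S. Steffen, I. Bogunovic, M. Vechev. DP-Sniper: Black-box discovery of differential privacy violations using classifiers. *IEEE S&P*, 2021.
3. L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.*, 1984.
4. F. Brandão, A. Harrow, J. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *ITCS*, 2014.
5. Z. Ding, Y. Wang, G. Wang, D. Zhang, D. Kifer. Detecting violations of differential privacy. *CCS*, 2018.
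6. J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
7. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
8. C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653.
9. O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
10. T. González, M. Dulce-Rubio, A. Ramdas, M. Ribero. Sequentially auditing differential privacy. *NeurIPS*, 2025.
11. D. Kifer, B.-R. Lin. Towards an axiomatization of statistical privacy and utility. *PODS*, 2010.
12. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
13. N. Koning, S. van Meer. Anytime validity is free: Inducing sequential tests. 2026.
14. P. Kothari, R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.
15. T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for f-differential privacy. arXiv:2602.06518, 2026.
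16. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
17. X. Liu, S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.
18. G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
19. C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.
20. I. Mironov. Rényi differential privacy. *CSF*, 2017.
21. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
22. A. Ramdas, J. Ruf, M. Larsson, W. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.
23. S. Shekhar, A. Ramdas. Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*, 2024.
24. J. Shin, A. Ramdas, A. Rinaldo. E-detectors: A nonparametric framework for sequential change detection. *New Engl. J. Stat. Data Sci.*, 2024.
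25. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
26. S. Vadhan. On learning vs. refutation. *COLT*, 2017.
27. S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

# Appendix

## A Preliminary results for one round

In this section the score $s$ is fixed and all samples are i.i.d. from $R\in\mathcal A$. We use the following laws.

- $\mu=(P+Q)/2$ is the law of a fresh output.
- $S$ is the law of $(B,Y)$ with $Y\sim\mu$ and $B\sim\mathrm{Ber}(s(Y))$.
- For $G\in\{R,S\}$, $G_\Pi$ is the law of $(B,Y')$, where $(B,Y)\sim G$ and $Y'$ is drawn afresh from $\mu$ conditioned on the bin of $Y$.

The first lemma says that the bins are narrow and that few of them have small mass.

**Lemma 1.** *Let $j(y)$ be the level of the bin containing $y$. Then*
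$$\mathbb E\int4^{-j(y)}\,d\mu(y)\le\frac{25}r,\qquad\mathbb E\sum_{U\in\Pi}\mu(U)e^{-r\mu(U)}\le\frac9r.$$

*Proof.* The sets $U_I$ at level $j$ are determined before the $r_j$ outputs of that level are drawn. Condition on them and write $u=\mu(U_I)$. From the identity
$$u\,\mathbb P(\mathrm{Bin}(p,u)=l)=\frac{l+1}{p+1}\,\mathbb P(\mathrm{Bin}(p+1,u)=l+1)$$
we get $u\,\mathbb P(\mathrm{Bin}(r_j,u)\le1)\le2/(r_j+1)\le2(3/2)^j/r$. There are $2^j$ intervals at level $j$, so $\mathbb E\,\mu\{y:j(y)<j\}\le2\cdot3^j/r$. Hence
$$\mathbb E\int4^{-j(y)}d\mu\le4^{-J}+\sum_{j=1}^J4^{1-j}\,\frac{2\cdot3^j}r\le\frac1r+\frac{24}r.$$

For the second bound, $U_I$ becomes a bin with probability at most $(r_ju)^2/2$. Since $x^3e^{-x}\le2$, its expected contribution is at most
$$\frac{(4/9)^j}{2r}(ru)^3e^{-ru}\le\frac{(4/9)^j}r.$$
Summing over intervals and levels gives at most $r^{-1}\sum_{j\ge1}(8/9)^j=8/r$. The bin of level $0$ adds at most $1/r$. ∎

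Define
$$\Gamma=\mathbb E_R\psi-\mathbb E_S\psi.$$
The subscript gives the law of the $k$ i.i.d. arguments of $\psi$. Both expectations also average over $\Pi$, the pool and the coins.

**Lemma 2.** $\Gamma\ge0.9-\mathbb E\,\varphi(R_\Pi)$.

*Proof.* Fix $\Pi$ and let $Z\sim G^{\otimes k}$ with $G\in\{R,S\}$. Suppose the pool were extended to an infinite i.i.d. sequence. Its successive elements in a bin $U$ of positive mass would be i.i.d. from $\mu(\cdot\mid U)$, independently across bins. Then $\mathrm{Sw}(Z)$ would have law $G_\Pi^{\otimes k}$.

The actual pool gives the same result unless it runs out in some bin. For a bin of mass $u$, the demand $X\sim\mathrm{Bin}(k,u)$ and the supply $X'\sim\mathrm{Bin}(4r,u)$ are independent. Therefore
$$\mathbb P(X>X')\le\mathbb E\big[(2^X-1)2^{-X'}\big]\le(e^{ku}-1)e^{-2ru}\le ku\,e^{-ru}.$$
By Lemma 1, $|\mathbb E\varphi(\mathrm{Sw}(Z))-\mathbb E\varphi(G_\Pi)|\le9k/r$.

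Under $S_\Pi$ the output has law $\mu$. Given the output, the label is Bernoulli with the average of $s$ over its bin. On the arcsine scale, this average is within $2^{-j(y)}$ of $a(y)$. Two Bernoulli laws with arcsine values $a,a'$ satisfy
$$h^2=1-\cos\big(\tfrac\pi2(a-a')\big)\le\tfrac{\pi^2}8(a-a')^2.$$
Lemma 1 thus gives $\mathbb Eh^2(S,S_\Pi)\le32/r$. By (1) and Jensen's inequality, $\mathbb E|\varphi(S)-\varphi(S_\Pi)|\le8\sqrt{k/r}$. Altogether,
$$\Gamma\ge\varphi(R)-\mathbb E\varphi(R_\Pi)-8\sqrt{k/r}-18k/r.$$
The claim follows from (2) and $r=10^4k$. ∎

Write $s(1|y)=s(y)$ and $s(0|y)=1-s(y)$. Let $L(s)=-\mathbb E_R\log s(B|Y)$ be the log-loss, which we assume finite.

**Lemma 3.** $L(s)-\mathbb EL(s^+)\ge(\Gamma-0.15)/(10k)$.

*Proof.* Let $Z'_l=(B'_l,Y_l)$ with independent $B'_l\sim\mathrm{Ber}(s(Y_l))$. Let $\mathcal G$ be generated by $\Pi$, the pool and $Z_1,\dots,Z_k$. For $0\le i\le k$ put
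$$F_i=\mathbb E\big[e^{\lambda\psi(Z_1,\dots,Z_i,Z'_{i+1},\dots,Z'_k)}\,\big|\,\mathcal G\big].$$

Fix the index $i$ used in the update. The function $s^+$ does not involve $Z_i$, so we may evaluate its loss at $Z_i$. By (3), the expected decrease in loss equals
$$\mathbb E\log\widehat W(Z_i)-\mathbb E\log\sum_bs(b|Y_i)\widehat W(b,Y_i).$$

Given $\mathcal G$, the sum in the second term has mean $F_{i-1}$. By Jensen's inequality, that term is at most $\mathbb E\log F_{i-1}$.

Given $\mathcal G$, the variable $\widehat W(Z_i)$ has mean $F_i$. It lies in $[e^{-\lambda},e^\lambda]$ and has variance at most $(e^\lambda-e^{-\lambda})^2/(4k)$. A second-order Taylor bound for the logarithm gives
$$\mathbb E\log\widehat W(Z_i)\ge\mathbb E\log F_i-\frac{(e^{2\lambda}-1)^2}{8k}\ge\mathbb E\log F_i-\frac{\lambda^2}k.$$
Averaging over $i$ produces a telescoping sum:
$$L(s)-\mathbb EL(s^+)\ge\frac1k\big(\mathbb E\log F_k-\mathbb E\log F_0-\lambda^2\big).$$

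By Jensen's inequality, $\mathbb E\log F_k\ge\lambda\mathbb E_R\psi$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbb E\log F_0\le\log\mathbb E_Se^{\lambda\psi}\le\lambda\mathbb E_S\psi+\lambda^2/2.$$
The decrease is therefore at least $\lambda(\Gamma-3\lambda/2)/k$, and $\lambda=1/10$. ∎

## B Proof of Theorem 1

**Part i).** A round uses at most $2r$ samples for the bins, $4r$ for the pool and $k$ for the update. There are at most $700k$ rounds, and Step 3 uses $O(k^{3/2})$ samples. The total is $O(m^2)$.

Binning is a post-processing, so every private pair on $\mathcal Y$ induces a private pair on the bins. By Step 4, the output is always a witness.

To evaluate it at $y$, compute $s_1(y),s_2(y),\dots,s_H(y)$ in turn. The value $s_\ell(y)$ determines the bin of $y$ in $\Pi_\ell$. With the stored data of round $\ell$, computing $s_{\ell+1}(y)$ then takes $4k$ calls to $\varphi$. Each of these makes a constant number of calls to the auditor.

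**The bins carry a violation.** For part ii), imagine that all $700k$ rounds are run. Each update changes the odds by a factor of at most $e^{2\lambda}$, so all losses are finite. Also $L(s_1)=\log2<0.7$ and $L\ge0$.

Sum Lemma 3 over the rounds, conditioning each time on the current score. The average of $\mathbb E\Gamma$ over the rounds is then at most $0.16$. By Lemma 2, the partition $\Pi=\Pi_H$ satisfies $\mathbb E\varphi(R_\Pi)\ge0.74$. Hence
$$\mathbb P\big(\varphi(R_\Pi)\ge0.21\big)\ge\frac{0.74-0.21}{1-0.21}>\frac23.$$

Fix a partition with $\varphi(R_\Pi)\ge0.21$, and let $R^\Pi$ be the law of $(B,\text{bin of }Y)$. Consider the kernel that maps a bin $U$ to $\mu(\cdot\mid U)$, defined arbitrarily when $\mu(U)=0$. It maps $R^\Pi$ to $R_\Pi$. It maps any private $N$ on the bins to a private pair $N'$ on $\mathcal Y$, for which $\varphi(N')\le0.01$. By (1),
$$0.2\le\sqrt{2k\,h^2(R_\Pi,N')}\le\sqrt{2k\,h^2(R^\Pi,N)}.$$
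Thus $h(R^\Pi,N)\ge\eta$ for every private $N$ on the bins, where $\eta^2=1/(50k)$.

**From bins to a witness.** Step 3 uses $64K/\eta^2$ samples on $2K$ points. The inequality $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$ gives $\mathbb Eh^2(\widehat R,R^\Pi)\le\eta^2/64$. The ball $\mathcal B$ has radius $\eta/4$, so it contains $R^\Pi$ with probability at least $3/4$. In that case $h(R',N)\ge\eta/2$ for all $R'\in\mathcal B$ and all $N$ in the closure $\overline{\mathcal N}$ of the private pairs on the bins.

The quantity $\mathbb E_Ng+\mathbb E_{R'}[1/g]$ is continuous and convex in $g\in(0,\infty)^{2K}$. It is linear in $(N,R')$, which ranges over the compact convex set $\overline{\mathcal N}\times\mathcal B$. Its infimum over $g$ is $2(1-h^2(R',N))\le2-\eta^2/2$. By Sion's minimax theorem, there is a single $g$ with
$$u+v\le2-\eta^2/4,\qquad\text{where }u=\max_{N\in\overline{\mathcal N}}\mathbb E_Ng,\quad v=\max_{R'\in\mathcal B}\mathbb E_{R'}[1/g].$$
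Then $uv\le(1-\eta^2/8)^2\le e^{-1/(200k)}$, so $g/u$ is feasible in Step 4. Since $R^\Pi\in\mathcal B$, every feasible function has strength $1/(200k)$ against $R$. The overall success probability is at least $\frac23\cdot\frac34=\frac12$. ∎

## C Proof of Corollary 1

Suppose that Algorithm 1 succeeds, and put $w=(g-1)/(g+1)\in(-1,1)$. Since $(1-1/g)/2\le w\le(g-1)/2$, we have $\mathbb E_Nw\le0$ for all private $N$, and
$$\mathbb E_Rw\ge\Delta:=\tfrac12\big(1-e^{-1/(200k)}\big).$$

Consider the convex hull of the points $(w(1,U),w(0,U))$ for $U\in\Pi$. Assign to each bin a Pareto-maximal point of the hull that dominates its own point in both coordinates. List the distinct assigned points as $v_0,\dots,v_L$ by increasing first coordinate, and write $v_l-v_{l-1}=(a_l,-b_l)$. Then $a_l,b_l>0$, the ratios $b_l/a_l$ are nondecreasing, and $\sum_l(a_l+b_l)\le4$.

Let $\mathcal E_l$ be the union of the bins with index at least $l$, and let $\bar v$ be the sum of the coordinates of $v_0$. By domination,
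$$2\Delta\le2\mathbb E_Rw\le\bar v+\sum_{l=1}^L\big(a_lP(\mathcal E_l)-b_lQ(\mathcal E_l)\big).\tag{5}$$

By [6], some pair $(P_f,Q_f)$ has trade-off function exactly $f$. By the Neyman–Pearson lemma, its event $\{a_l\,dP_f>b_l\,dQ_f\}$ attains $\max_{(p,q)\in\mathcal R}(a_lp-b_lq)$. These events decrease in $l$. Post-process this pair as follows: count the number $l$ of these events that occur, and output a random bin using convex weights that represent $v_l$. The result is private, so
$$0\ge\bar v+\sum_{l=1}^L\max_{(p,q)\in\mathcal R}(a_lp-b_lq).\tag{6}$$

Let $d_l$ be the $\ell_\infty$-distance of $(P(\mathcal E_l),Q(\mathcal E_l))$ from $\mathcal R$. Subtracting (6) from (5) gives $2\Delta\le\sum_l(a_l+b_l)d_l$, so $\max_ld_l\ge\Delta/2$.

The events $\mathcal E_l$ are nested. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\Delta^{-2})=O(m^2)$ new runs estimate all their probabilities within $\Delta/8$, with probability at least $0.9$. The event with the largest estimated distance then has $d_l\ge\Delta/4$. ∎

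## D Proof of Theorem 2

**Level.** Suppose that all versions are private. Given everything before it, each labeled sample has a private law. Since $g_j$ is a witness and is fixed at the end of epoch $j$, the process $W_j$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $j(j+1)/\alpha$ with probability at most $\alpha/(j(j+1))$. These bounds sum to $\alpha$.

**Delay.** We treat any learner that uses $M\ge n$ samples and attains strength $\kappa$ with probability at least $p_0$.

The first epoch that starts at time $t_0$ or later has index at most $t_0$. Consider $u=\lceil p_0^{-1}\log(2/\gamma)\rceil$ consecutive epochs beginning with that one. Their samples are i.i.d. from $R$. With probability at least $1-\gamma/2$, one of them yields strength $\kappa$.

Let $j$ be the first such epoch, and condition on the history up to its end. After $v$ further samples, $\mathbb E[1/W_j]\le e^{-\kappa v}$. By Markov's inequality,
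$$\mathbb P\big(W_j<j(j+1)/\alpha\big)\le(t_0+u)^2e^{-\kappa v}/\alpha.$$
This is at most $\gamma/2$ for $v=\lceil\kappa^{-1}\log(2(t_0+u)^2/(\alpha\gamma))\rceil$. So with probability at least $1-\gamma$, the alarm comes within $\lceil((u+1)M+v)/n\rceil$ steps. Theorem 1 supplies $M=O(m^2)$, $\kappa=c/m$ and $p_0=1/2$. ∎

## E Proof of Theorem 3

Constants in this section may depend on $\mathcal N$ and $\zeta$. We use the mechanism (4).

**Two properties of the notions.** Let $\omega$ be the infimum of $\int\sqrt{dP\,dQ}$ over private pairs. Then $\omega>0$ in all cases.

- For approximate and Gaussian DP, $\int\sqrt{dP\,dQ}\ge1-\mathrm{TV}(P,Q)$, and the total variation is bounded away from $1$.
- For Rényi DP, $-2\log\int\sqrt{dP\,dQ}$ is the divergence of order $1/2$, and Rényi divergences increase with the order.
- Pure DP means $|dP-dQ|\le\rho_0(dP+dQ)$ with $\rho_0=\tanh(\varepsilon/2)$. This gives $\omega^2\ge1-\rho_0^2$.

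The first three notions have a further property.

$(*)$ *For every $\Lambda>1$ there is $\eta>0$ such that every pair with $\Lambda^{-1}\le dP/dQ\le\Lambda$ and $\mathrm{TV}(P,Q)\le\eta$ is private.*

For $(\varepsilon,\delta)$-DP, take $\eta=\delta$. Gaussian DP is equivalent to $(\varepsilon',\delta(\varepsilon'))$-DP for all $\varepsilon'\ge0$, where $\delta(\cdot)$ is positive and decreasing [6]. There we take $\eta=\delta(\log\Lambda)$. For Rényi DP of order $a$, use $\int(dP/dQ)^a\,dQ\le1+a\Lambda^{a-1}\mathrm{TV}(P,Q)$ and the same bound with $P$ and $Q$ exchanged.

**The auditor.** Fix any $\rho\in(0,1)$ with $1-\rho^2<\omega^2$. Choose $\Lambda\ge(1+\rho)/(1-\rho)$ so large that $\omega'=\omega-2/\sqrt\Lambda$ exceeds $\sqrt{1-\rho^2}$. Choose $\xi\in(1-\rho^2,\omega'^2)$.

Given $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_m\sim Q$, the auditor rejects if
$$V=\#\{(i,j):X_i=Y_j\}<\frac{\xi m^2}{2d}.$$

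Let $G$ be the set of outputs $y$ with $P(y)\le\Lambda Q(y)$ and $Q(y)\le\Lambda P(y)$. Let $V_G\le V$ count the coincidences in $G$, and put $q=\sum_GP(y)Q(y)$. On $G$, both $P(y)$ and $Q(y)$ are at most $\sqrt{\Lambda q}$. Hence $\mathbb EV_G=m^2q$ and
$$\mathrm{Var}\,V_G\le m^2q+m^3\sum_GPQ(P+Q)\le m^2q+2\sqrt\Lambda\,(m^2q)^{3/2}.$$

For a private pair, the outputs outside $G$ contribute at most $2/\sqrt\Lambda$ to $\sum\sqrt{PQ}$. By the Cauchy–Schwarz inequality, $q\ge\omega'^2/(2d)$. For the pair (4) with $\sigma\in\{\pm1\}^d$, we have $V=V_G$ and $q=(1-\rho^2)/(2d)$.

Take $d=\lfloor c_1m^2\rfloor$ with $c_1$ small. By Chebyshev's inequality, the test is an auditor of size $m$ whose scope contains (4) for every $\sigma\in\{\pm1\}^d$.

**The imitating owner.** In the *faulty experiment*, $\sigma$ is uniform on $\{\pm1\}^d$ and $(P_\sigma,Q_\sigma)$ is deployed forever. Given the past outputs, the coordinates of $\sigma$ are independent, because the likelihood factorizes over indices. Let $\bar\sigma$ be their conditional mean. It is a function of the past outputs and vanishes at indices that have not yet appeared.

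In the *imitating experiment*, the owner deploys $(P_{\bar\sigma},Q_{\bar\sigma})$ at each time $t\le T$, and a pair with $P=Q$ afterwards.

Given the past, a screening with $2n$ distinct indices has the same probability in both experiments. Indeed, its probability under $\sigma$ is a product of affine functions of distinct coordinates. In both experiments the indices are i.i.d. and uniform. So the total variation distance between the transcripts up to time $T$ is at most the probability of a repeated index within some screening. This is at most $2n^2T/d$.

**Approximate, Gaussian and Rényi DP.** Every deployed version has likelihood ratios in $[\Lambda^{-1},\Lambda]$. Its total variation is $\rho\sum_i|\bar\sigma_i|/d\le2nT/d$. If $2nT/d\le\eta$, all versions are private by $(*)$, and the monitor raises an alarm with probability at most $\alpha$.

We may assume $\eta\le1$. In the faulty experiment, the probability of an alarm by time $T$ is then at most $\alpha+2n^2T/(\eta d)$. The same bound is trivial if $2nT/d>\eta$. Since it holds on average over $\sigma$, it holds for some $\sigma$.

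**Pure DP.** Choose an integer $v\ge1$ with $2/(v+1)\le\zeta$. If index $i$ has appeared at most $v$ times, then $|\bar\sigma_i|\le\tanh(v\,\mathrm{artanh}\,\rho)$. By continuity, we can choose $\rho\in(\rho_0,1)$ with
$$\rho\tanh(v\,\mathrm{artanh}\,\rho)\le\rho_0.$$
This $\rho$ satisfies $1-\rho^2<\omega^2$, so the auditor above is available. The imitating version is $\varepsilon$-DP as long as no index has appeared more than $v$ times.

Let the owner switch to $P=Q$ once this condition fails. That happens by time $T$ with probability at most $(2nT)^{v+1}/d^v$. The alarm probability in the faulty experiment is thus at most
$$\alpha+\frac{2n^2T}d+\frac{(2nT)^{v+1}}{d^v}.$$
Put $z=2n^2T/d^{v/(v+1)}$. If $z\le1$, this is at most $\alpha+2z$. If $z>1$, the bound $\alpha+2z$ is trivial. Finally, $d^{v/(v+1)}\ge c\,m^{2-\zeta}$. ∎

## F Proof of Theorem 4

Let $V_T(z_1,\dots,z_T)\in[0,1]$ be the probability, over the monitor's coins, of an alarm by time $T$ on these samples. Define backwards
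$$V_{j-1}(z_1,\dots,z_{j-1})=\sup_{N\in\mathcal N}\mathbb E_{Z\sim N}V_j(z_1,\dots,z_{j-1},Z).$$
An adaptive owner can choose near-maximizers at every step, so $V_0\le1/20$.

The learner reads $Z_1,\dots,Z_T$. Write $V_j=V_j(Z_1,\dots,Z_j)$ and define the functions
$$\xi_j(z)=(2-V_{j-1})\big(V_j(Z_1,\dots,Z_{j-1},z)-V_{j-1}\big).$$
Then $|\xi_j|\le2$, and $\mathbb E_N\xi_j\le0$ for every private $N$. The sums $S_j=\sum_{i\le j}\xi_i(Z_i)$ satisfy
$$2S_j=4(V_j-V_0)-(V_j^2-V_0^2)+\sum_{i\le j}(V_i-V_{i-1})^2\ \ge\ 3V_j-\frac15+\frac14\sum_{i\le j}\xi_i(Z_i)^2.\tag{7}$$

Let $\tau$ be the first $j$ with $S_j\ge3/2$, or $T$ if there is none. Then $S_\tau\le7/2$. Together with (7), this gives
$$S_\tau\ge\tfrac32V_T-\tfrac1{10},\qquad\sum_{j\le\tau}\xi_j(Z_j)^2\le29.$$

Now let the samples be i.i.d. from $R\in\mathcal A$. Put $X=\sum_{j\le\tau}\int\xi_j\,dR$ and $X'=\sum_{j\le\tau}\int\xi_j^2\,dR$. Optional stopping and the orthogonality of martingale increments give
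$$\mathbb EX=\mathbb ES_\tau\ge\tfrac12,\qquad\mathbb EX'\le29,\qquad\mathbb E(S_\tau-X)^2\le29.$$
Hence $\mathbb EX^2\le83$. By the Cauchy–Schwarz inequality, $\mathbb P(X>1/4)\ge2c_1$ with $c_1=1/2656$. By Markov's inequality, with probability at least $c_1$ we have both $X>1/4$ and $X'\le29/c_1$.

The learner returns $g=1+\theta w$, where $w=T^{-1}\sum_{j\le\tau}\xi_j$ and $\theta=c_1/464$. This is always a witness. We have $\mathbb E_Rw=X/T$ and $\mathbb E_Rw^2\le X'/T$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, on the event above
$$\mathbb E_R[1/g]\le1-\frac{\theta X}T+\frac{2\theta^2X'}T\le1-\frac\theta{8T}.\qquad∎$$

## G Proof of Proposition 1

Cut time into blocks of $\ell=\lceil24(em/n)^{1+1/n}\rceil$ screenings. In each block and for each database, draw $m$ independent uniform times. For each drawn time, take the next unused output of that screening. The probability that some screening runs out is at most
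$$2\ell\binom m{n+1}\ell^{-(n+1)}\le\frac1{12}.$$
Record the bit $1$ if no screening runs out and the auditor rejects the collected outputs. Otherwise record $0$.

With unlimited screenings, the collected outputs would be i.i.d. from the average of the versions in the block. If all versions are private, so is this average, and the bit equals $1$ with probability at most $1/3$. If all versions equal $R\in\mathcal A$, it equals $1$ with probability at least $7/12$. Bits of different blocks are independent.

Set $g(1)=3/2$ and $g(0)=3/4$. Then $\mathbb Eg\le1$ in the first case and $\mathbb E[1/g]\le17/18$ in the second. Start a running product of these factors at each block $j$, and raise an alarm when it reaches $j(j+1)/\alpha$. The argument of Appendix D gives level $\alpha$ and detection within $C\log(2t_0/(\alpha\gamma))$ blocks. ∎
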